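# Online Network Construction against an Oblivious Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract** In Online Network Construction, subsets of an $n$-vertex set arrive one at a time, and an algorithm must irrevocably buy edges so that each subset induces a connected subgraph. For uniform costs, Angluin, Aspnes and Reyzin improved the trivial competitive ratio $O(n)$ by a polynomial factor, assuming both an oblivious adversary and polynomially many constraints. We ask what obliviousness is worth by itself. We show that the optimal randomized ratio is then $n^{1-o(1)}$ and yet $o(n)$: it lies between $n/2^{O(\sqrt{\log n})}$ and $O(n(\log\log n)^2/\log n)$. The lower bound is unconditional and comes from turning locally decodable codes into constraint sequences. It also shows that the ratio for $2^{n^\gamma}$ constraints is $n^{\gamma\pm o(1)}$. In contrast, when a graph of treewidth $k$ satisfies the constraints, we obtain a ratio polynomial in $k$ and $\log n$, however many constraints there are.

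**Keywords** online algorithms · connectivity constraints · oblivious adversary · locally decodable codes

## 1 Introduction

Suppose that groups of users form over time, and that each group must be able to communicate without routing through outsiders. An operator adds links as the groups appear. The known polynomial lower bounds for this task use an adaptive adversary, who inspects the current links and then forms a group that they fail to connect. If groups form for reasons unrelated to the operator's choices, the appropriate model is an oblivious adversary, and randomization may help.

It does help, but the guarantees known for this model deteriorate as the number of groups grows. A long-lived network has no natural bound on that number. We therefore ask whether an oblivious adversary is still much weaker when it may present as many constraints as it likes.

Such an adversary cannot simply present every set that is connected in the network it has in mind, because this gives the network away. To force a nearly linear ratio, it must make the algorithm rebuild nearly from scratch, nearly $n$ times, while disclosing very little each time. We show that this is possible in general, and impossible when the underlying network has small treewidth.

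### 1.1 Past Work

Korach and Stern [12] introduced the offline problem, and Angluin, Aspnes and Reyzin [3] the online one. For uniform costs, [3] gives an $O(n)$ upper bound, an adaptive $\Omega(\sqrt n)$ lower bound, and tight $\Theta(\log n)$ bounds for stars and paths. It also gives the ratio $O(n^{2/3}\log^{2/3}n)$ against an oblivious adversary with $r=\mathrm{poly}(n)$ constraints. Jansson, Levcopoulos and Lingas [8] improve this to $O(\sqrt n\log(nr))$. Huang, Janardhanan and Reyzin [7] obtain $O(\log n\log(nr))$ for ordered constraints, with an oblivious lower bound of $\Omega(\log n)$. For unrestricted $r$, none of these results improves on $O(n)$ for general graphs.

Doron-Arad and Naor [4] recently proved an unconditional $\Omega(\sqrt m)$ lower bound for randomized unweighted Online Set Cover with $m$ sets. This transfers to our problem. View their instance as a hitting set instance on $n/2$ vertices. For each arriving set $X$ and each of the other $n/2$ vertices $v$, present $X\cup\{v\}$. The neighborhood of every such $v$ must be a hitting set, while offline it suffices to join one optimal hitting set to all vertices. The resulting $\Omega(\sqrt n)$ is the best oblivious lower bound that we know to follow directly from earlier work.

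The closest work in technique is that of Hoppenworth, Long, Mahabadi and Tarnawski [6], who prove an $\exp(\Omega(\sqrt{\log n}))$ lower bound for Online Directed Steiner Network. They hide a polynomial, reveal independent evaluations one at a time, and charge the algorithm on the lines through each evaluation point. We use this idea too. Their graph has separate vertices for every possible label, which a nearly linear bound cannot afford. Our reduction uses only two vertices per coordinate of the code, whatever the alphabet. We apply it to the multiplicity codes of Kopparty, Saraf and Yekhanin [11].

Our algorithms build on the multiplicative updates and threshold rounding of Alon et al. [1, 2]. The usual analysis of this rounding loses a factor of $\log r$, and our task is to avoid that loss.

### 1.2 Preliminaries

In the **Online Uniform Cost Network Construction** problem, a set $V$ of $n$ vertices is given and constraints $S\subseteq V$, $|S|\ge2$, arrive one per **round**. By the end of each round, the edges bought must make $S$ induce a connected subgraph. Equivalently, every **cut** $(A,S\setminus A)$ with $\emptyset\ne A\subsetneq S$ must be crossed by an edge. Each edge costs 1, and OPT is the least number of edges satisfying the whole sequence.

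A randomized algorithm is **$\rho$-competitive** if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every finite sequence fixed in advance. All ratios below refer to this **oblivious adversary**. Running time is unrestricted, and $\log$ has base 2.

In proving upper bounds we may assume $n=O(\mathrm{OPT})$. To see this, number the vertices in order of first appearance. While the number seen lies in $(\nu/2,\nu]$, for $\nu$ a power of two, use a fresh copy of the algorithm on $\{1,\dots,\nu\}$, postponing each edge until both ends have appeared. Our cost bounds grow geometrically with $\nu$, so the last one dominates their sum. The last $\nu$ is at most $4\,\mathrm{OPT}$, since every vertex seen needs an edge.

### 1.3 Our Results

Section 2 converts any code with many disjoint recovery sets into a hard distribution of constraints (Theorem 1). This yields our main result, the lower bound $n/2^{O(\sqrt{\log n})}$ (Theorem 2). Thus even the $O(n\log n)$ bound of [3] for arbitrary costs has the optimal exponent against an oblivious adversary.

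Section 3 gives algorithms. In Subsection 3.1 we obtain the ratio $O(k^3\log^2 n\,\log^2(k\log n))$ when the underlying graph has treewidth $k$ (Theorem 3). In Subsection 3.2 we return to general graphs. We determine the exponent of the ratio as a function of the number of constraints, and then give an $O(n(\log\log n)^2/\log n)$-competitive algorithm for any number of constraints (Theorem 4).

## 2 Lower Bounds

We use the following combinatorial form of local decodability, which goes back to Katz and Trevisan [10]. An **$(N,T,M,a)$-code** over a finite alphabet $\Gamma$, $|\Gamma|\ge2$, is a map $C:\Gamma^T\to\Gamma^N$ with $M\ge1$ pairwise disjoint **recovery sets** $I\subseteq[N]$ for each $t\in[T]$. Each recovery set has $1\le|I|\le a$ and a decoding function $D_{t,I}:\Gamma^I\to\Gamma$ such that
$$D_{t,I}(C(y)|_I)=y_t\quad\text{for all }y\in\Gamma^T.$$
Such a map is injective, so $T\le N$.

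We need three facts about the $d$-dimensional hypercube, with $N=2^d$ vertices. The first uses Valiant's idea of routing to random destinations [13].

**Lemma 1** *Let $I_1,\dots,I_M$ be disjoint nonempty sets of hypercube vertices. There are connected sets $A_j\supseteq I_j$ such that each vertex lies in at most $c=6(d+1)$ of them.*

*Proof* Choose independent uniform vertices $z_1,\dots,z_M$. For $i\in I_j$ and $0\le h\le d$, put into $A_j$ the vertex whose first $h$ coordinates come from $z_j$ and whose other coordinates come from $i$. These vertices join $i$ to $z_j$, so $A_j$ is connected.

Fix a vertex $v$ and a value of $h$. At most $2^h$ sources $i$ agree with $v$ in the last $d-h$ coordinates, and each produces $v$ with probability $2^{-h}$. Hence $\sum_j\Pr[v\in A_j]\le d+1$. These events are independent, so at least $c$ of them occur with probability at most $(e(d+1)/c)^c<2^{-c}$. A union bound over the $2^d$ vertices completes the proof. □

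**Lemma 2** *If fewer than $N/(d+1)$ vertices are deleted from the hypercube, some remaining component has more than $N/2$ vertices.*

*Proof* By the edge-isoperimetric inequality [5], at least $|K|$ edges leave any set $K$ with $|K|\le N/2$. Let $Z$ be the deleted set. If every component had at most $N/2$ vertices, counting edges into $Z$ would give $N-|Z|\le d|Z|$, a contradiction. □

**Lemma 3** *Let $\Sigma$ be a finite alphabet and $L=\lceil\log|\Sigma|\rceil+2$. There are sets $\varphi(\sigma)$, $\sigma\in\Sigma$, of at most $L$ hypercube vertices each, such that every set $B$ of at least $N/2$ vertices is disjoint from $\varphi(\sigma)$ for fewer than $N$ symbols $\sigma$.*

*Proof* Form each $\varphi(\sigma)$ from $L$ independent uniform samples. A given $B$ misses the sets of $N$ given symbols with probability at most $2^{-LN}$. The total failure probability is at most $2^N|\Sigma|^N2^{-LN}<1$. □

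We can now give the reduction.

**Theorem 1** *Suppose there is an $(N,T,M,a)$-code over $\Gamma$ with $N=2^d\ge2$. Then every randomized algorithm for **Online Uniform Cost Network Construction** on $2N$ vertices has competitive ratio*
$$\Omega\!\left(\frac{TM}{Nd^2\,(ad+\log|\Gamma|)}\right).$$

*Proof* Encoding $j$ messages in parallel gives a code over $\Sigma=\Gamma^j$ with the same recovery sets. Take the least $j$ with $|\Sigma|\ge2N^a$, and write $C$ and $D_{t,I}$ for this code and its decoders. Then $L=O(ad+\log|\Gamma|)$ in Lemma 3.

Let $V=R\cup Q$, where $R$ and $Q$ are disjoint copies of the hypercube. Identify $R$ with the coordinates of the code. For each $t$, apply Lemma 1 to the recovery sets of $t$, obtaining connected sets $A_{t,I}\subseteq R$. Take the sets $\varphi(\sigma)$ of Lemma 3 inside $Q$. Call $B\subseteq Q$ **large** if it is connected in the hypercube and $|B|>N/2$. For large $B$, define
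$$P(t,I,B)=\{D_{t,I}(\sigma):\ \sigma\in\Sigma^I,\ \varphi(\sigma_i)\cap B=\emptyset\text{ for all }i\in I\}.$$
By Lemma 3,
$$|P(t,I,B)|\le N^a\le|\Sigma|/2. \tag{1}$$

The adversary draws $y\in\Sigma^T$ uniformly and runs $T$ phases. In phase $t$, it goes through all recovery sets $I$ of $t$ and all large sets $B$ in a fixed order, and
$$\text{presents }A_{t,I}\cup B\quad\text{if and only if}\quad y_t\notin P(t,I,B).$$
Thus phase $t$ depends on $y_t$ alone, and the sequence does not depend on the algorithm.

We first bound the *offline cost*. Let $x=C(y)$. Take the edges of both hypercubes, and join each $i\in R$ to all of $\varphi(x_i)$. If $A_{t,I}\cup B$ is presented, then $\varphi(x_i)$ meets $B$ for some $i\in I$, since otherwise $y_t=D_{t,I}(x|_I)\in P(t,I,B)$. So an edge joins the connected sets $A_{t,I}$ and $B$. For every $y$, therefore,
$$\mathrm{OPT}\le N(d+L). \tag{2}$$

We now bound the *online cost*. Fix the algorithm's random bits. Let $e_t$ be the number of edges between $R$ and $Q$ after phase $t$. Condition on $y_1,\dots,y_{t-1}$, which determines the algorithm's graph at the start of phase $t$. For each recovery set $I$ of $t$, let $Z_I$ be the set of neighbors of $A_{t,I}$ in $Q$ in this graph. Lemma 1 gives $\sum_I|Z_I|\le c\,e_{t-1}$. Hence at least
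$$M-c(d+1)e_{t-1}/N$$
recovery sets have $|Z_I|<N/(d+1)$.

For each such $I$, Lemma 2 supplies a large set $B_I$ disjoint from $Z_I$. This set is determined by the past, while $y_t$ is still uniform. By (1), the constraint $A_{t,I}\cup B_I$ is presented with probability at least $1/2$. When it is, the algorithm must buy a new edge between $A_{t,I}$ and $Q$ during this phase. One edge serves at most $c$ sets $I$, so
$$2c\,\mathbb E[e_t-e_{t-1}]\ge M-c(d+1)\,\mathbb E[e_{t-1}]/N.$$
Summing over $t$, and using $e_{t-1}\le e_T$ and $T\le N$, we get
$$\mathbb E[e_T]\ge\frac{TM}{c(d+3)}. \tag{3}$$
This remains true after averaging over the random bits. Some fixed $y$ therefore forces at least this expected cost, and dividing (3) by (2) proves the theorem. □

It remains to choose a code with $T$ and $M$ close to $N$ and with $a$ small.

**Theorem 2** *Every randomized algorithm for **Online Uniform Cost Network Construction** on $n$ vertices has competitive ratio at least $n/2^{O(\sqrt{\log n})}$.*

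*Proof* We use a multiplicity code [11] and verify the property we need. Let $m=\lfloor\sqrt{\log n}\rfloor-1$, and let $\mathbb F$ be the field with $q=2^m$ elements. A message is a function $\mathbb F^m\to\mathbb F$, so $T=q^m=2^{m^2}$. Represent it by the unique polynomial $f$ of degree at most $q-1$ in each variable. At each point $x\in\mathbb F^m$, expand
$$f(x+u)=\sum_\alpha f^{(\alpha)}(x)\,u^\alpha$$
and record the coefficients with $|\alpha|\le m$. There are $\binom{2m}{m}\le4^m$ of these per point. Padding with zeros gives a codeword of length $N=2^{m^2+2m}$.

To recover the message symbol $f(z)$, take a direction $b\ne0$ and let $g(\xi)=f(z+\xi b)$. For each nonzero $\xi_0\in\mathbb F$, the coefficients recorded at $z+\xi_0b$ determine $g$ modulo $(\xi-\xi_0)^{m+1}$. These moduli are pairwise coprime, and their product has degree
$$(m+1)(q-1)>m(q-1)\ge\deg g.$$
So these coefficients determine $g$, and hence $g(0)=f(z)$.

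There are at least $q^{m-1}$ lines through $z$, and they are disjoint apart from $z$. We thus have a code with $M=2^{m^2-m}$ and $a=8^m$. Since $2N=2^{(m+1)^2}\le n$, Theorem 1 applies on a subset of $V$. It gives the ratio $\Omega(2^{m^2-6m}/m^6)$, and $m^2\ge\log n-4\sqrt{\log n}$. □

On these instances the algorithm buys $n^{2-o(1)}$ edges in expectation, although $n^{1+o(1)}$ suffice.

## 3 Algorithms

Our algorithms maintain nondecreasing weights on a finite family of options. To **round at rate $\lambda$**, give each option an independent uniform threshold $\theta\in(0,1]$, and **select** it once its weight $w$ satisfies $\lambda w\ge\theta$. A collection of total weight $w$ has at most $\lambda w$ selected members in expectation. It has none with probability at most $e^{-\lambda w}$.

We begin with a situation in which the number of rounds does not affect the rounding.

**Lemma 4** *Suppose that a shrinking subfamily of the options is designated **valid**, and that neither weights nor validity depend on the thresholds. Suppose also that the valid options have total weight at least 1 at the end of every round, and that the final weight of all options is at most $W$. Then the probability that some round ends with no valid selected option is at most $(2W+1)e^{-\lambda/2}$.*

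*Proof* Divide the rounds into intervals. Start a new interval as soon as the options invalidated after the first round of the current interval have total final weight at least $1/2$. Each option is invalidated at most once, so there are at most $2W+1$ intervals. The options valid throughout an interval have weight at least $1/2$ at the end of its first round. With probability at least $1-e^{-\lambda/2}$, one of them is selected by then. □

### 3.1 Bounded Treewidth

The algorithm in this subsection knows $k$ but has no tree decomposition. It learns separators online, and the following standard construction supplies the separators against which it competes.

**Lemma 5** *Let $H$ have treewidth at most $k$, let $X\subseteq V(H)$, and let $\tau\ge1$. There is a family of at most $2|X|/\tau+2$ vertex sets, each of size at most $2k+2$, with the following property. For each $x\in X$, some member $Y$ either contains $x$ or leaves at most $\tau$ vertices of $X$ in the component of $x$ in $H-Y$.*

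*Proof* Root a tree decomposition of width at most $k$, and assign each $x\in X$ to one node whose bag contains it. Working upward, mark a node and cut off its remaining subtree whenever more than $\tau$ vertices are assigned to that subtree. This marks at most $|X|/\tau$ nodes. Then, in the original tree, also mark the root and all least common ancestors of marked nodes. At most $2|X|/\tau+2$ nodes are now marked. For marked $u$, let $Y_u$ be the union of its bag and the bag of its nearest marked proper ancestor, if there is one.

A vertex assigned to a marked node $u$ lies in $Y_u$. Suppose $x$ is assigned to a component $K$ of unmarked nodes. At most $\tau$ vertices are assigned to $K$, and $K$ has one marked neighbor above and at most one below. So some $Y_u$ contains the bags of all its neighbors. If $x\notin Y_u$, every vertex in the component of $x$ in $H-Y_u$ occurs only in bags of $K$. Those in $X$ are therefore assigned to $K$. □

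**Theorem 3** *There is an $O(k^3\log^2n\,\log^2(k\log n))$-competitive algorithm for **Online Uniform Cost Network Construction** when the algorithm knows that some graph $H$ of treewidth at most $k$, $k\ge1$, satisfies all the constraints.*

*Proof* Let $\mathcal Y$ be the family of all subsets of $V$ of size at most $2k+2$, and let $F=|\mathcal Y|$. Set
$$\ell=\lceil\log F\rceil=O(k\log n),\qquad \lambda=2\ln(48\ell),\qquad \tau=\lceil32(k+1)\ell\lambda\rceil,\qquad J=\lceil\log n\rceil.$$
The algorithm maintains growing sets $X_0,\dots,X_J$, with $X_0=V$ and the others initially empty. In each round it runs levels $0,\dots,J-1$ in order, and then joins every vertex of $X_J$ to all of $V$. Level $j$ reads $X_j$, whose members we call its **terminals**, and adds vertices to $X_{j+1}$.

We describe *one level*. For a terminal $x$ and $Y\in\mathcal Y$, consider the constraints seen so far that contain $x$ and avoid $Y$. Let $U(x,Y)$ be the set of current terminals in their union. Call $Y$ **valid for $x$** if $|U(x,Y)|\le\tau$. Since $U(x,Y)$ only grows, validity can only be lost.

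The level keeps weights $u_Y$ and, for each terminal $x$, weights $z_{x,Y}$. All start at $1/F$. Put $w_{x,Y}=\min(u_Y,z_{x,Y})$. The level also has its own independent thresholds $\theta_Y$. In each round it takes three steps, the first of which is a facility location update in the style of [1].

1. While some terminal $x$ has $\sum_{Y\text{ valid for }x}w_{x,Y}<1$, perform an **augmentation**. For each $Y$ valid for $x$, double $z_{x,Y}$ if $z_{x,Y}\le u_Y$, and otherwise multiply $u_Y$ by $1+1/\tau$.
2. Call $(x,Y)$ **active** if $Y$ is valid for $x$ and $\lambda w_{x,Y}\ge\theta_Y$. For each active pair, add the vertices of $Y$ to $X_{j+1}$, and join $x$ to every other vertex of $Y\cup U(x,Y)$.
3. Add to $X_{j+1}$ every terminal that has no active pair.

To prove *feasibility*, let $S$ be the current constraint. We show by downward induction that $S\cap X_j$ lies in one component of the subgraph induced by $S$. This is clear for $j=J$. Let $j<J$. If some $x\in S\cap X_j$ has an active pair $(x,Y)$ with $Y\cap S=\emptyset$, then $S\cap X_j\subseteq U(x,Y)$, so $x$ is adjacent to the rest of $S\cap X_j$. Otherwise, every $x\in S\cap X_j$ equals or is adjacent to a vertex of $S\cap X_{j+1}$, and the induction hypothesis applies. The case $j=0$ says that $S$ is connected.

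To bound the *cost* of level $j$, condition on the thresholds of the earlier levels. This fixes the entire evolution of $X_j$, and hence all weights and valid families at level $j$. Let $X$ be the final value of $X_j$, and apply Lemma 5 to $H$ and $X$. Every constraint is connected in $H$, so the set $Y^*(x)$ supplied for $x$ is valid for $x$ at all times.

An augmentation for $x$ raises either $z_{x,Y^*(x)}$ or $u_{Y^*(x)}$, from a value below 1. This can happen at most $\ell$ times to a weight of the first kind. It can happen at most $\tau\ell$ times to one of the second, since $(1+1/\tau)^\tau\ge2$. There are therefore at most $(3|X|+2\tau)\ell$ augmentations. Each raises
$$\Phi=\tau\sum_Yu_Y+\sum_{x,Y}z_{x,Y}$$
by less than 1, and the initial weights contribute $\tau+|X|$. At the end, then, $\Phi\le4\ell(|X|+\tau)$.

In expectation, at most $\lambda\Phi/\tau$ sets $Y$ ever occur in an active pair. For Step 3, apply Lemma 4 to each terminal $x$ from the round in which it appears. The weights are $w_{x,Y}$, and $W\ge1$ is the final value of $\sum_Yz_{x,Y}$. So Step 3 adds at most $3\Phi e^{-\lambda/2}$ vertices in expectation. Hence
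$$\mathbb E|X_{j+1}|\le\Phi\left(\frac{(2k+2)\lambda}{\tau}+3e^{-\lambda/2}\right)\le\frac{|X|+\tau}{2}. \tag{4}$$
At most $\lambda\Phi$ pairs are ever active, in expectation. Over all rounds a pair buys at most $2k+2+\tau\le2\tau$ edges, because $U(x,Y)$ only grows and has size at most $\tau$ while the pair is active. The expected cost of the level is thus at most $8\lambda\ell\tau(|X|+\tau)$.

Removing the conditioning, (4) gives $\mathbb E|X_j|\le n2^{-j}+\tau$. The total expected cost is at most
$$16\lambda\ell\tau(n+\tau J)+n(\tau+1).$$
If $\tau J\le n$, this is $O(\lambda\ell\tau n)$. If $\tau J>n$, then $\lambda\ell\tau n>n^2$ because $\ell\ge J$, and the same bound holds trivially. Since $\lambda\ell\tau=O(k\ell^2\lambda^2)$ and we may assume $n=O(\mathrm{OPT})$, the theorem follows. □

A polynomial dependence on $k$ is unavoidable, since Theorem 2 applied to $k+1\le n$ vertices gives the lower bound $k^{1-o(1)}$. So the optimal ratio for treewidth $k=k(n)<n$ is polylogarithmic in $n$ exactly when $k$ is.

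### 3.2 General Graphs

We first record what standard rounding gives when combined with cut counting. For ordered constraints, this bound is in [7].

**Proposition 1** *If there are at most $r$ constraints, with $r$ known, then **Online Uniform Cost Network Construction** has an $O(\log n\log(nr))$-competitive algorithm.*

*Proof* By [3, Lemma 2], one can deterministically maintain nondecreasing edge weights, of total $O(\log n)\,\mathrm{OPT}$, that give every cut of every constraint weight at least 1. Round at rate $\lambda=\ln(2rn^6)$ and buy the selected edges. A connected weighted graph on at most $n$ vertices has at most $n^{2h}$ cuts of weight at most $h$ times the minimum, for each integer $h\ge1$ [9]. So a given constraint is left unsatisfied with probability at most
$$\sum_{j\ge1}n^{2(j+1)}e^{-\lambda j}\le\frac1{rn^2}.$$
If this ever happens, buy all edges. That adds at most 1 to the expected cost. □

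**Corollary 1** *For fixed $0<\gamma\le1$, the optimal competitive ratio on sequences of at most $2^{n^\gamma}$ constraints is $n^{\gamma\pm o(1)}$.*

*Proof* The upper bound is Proposition 1. For the lower bound, apply Theorem 2 to $\lfloor n^\gamma\rfloor$ vertices. An algorithm can ignore repeated constraints, and at most $2^{n^\gamma}$ distinct ones occur. □

To obtain a sublinear ratio for all $r$, we treat cuts with a very small side separately. For these we round small sets of edges as single options.

**Lemma 6** *Let $n$ be sufficiently large and $a=\lfloor\log n/(8\log\log n)\rfloor$. There is an online algorithm that crosses every cut $(A,S\setminus A)$ with $|A|\le a$ of every constraint $S$, at expected cost $n^{7/4}(\log n)^{O(1)}+O(\mathrm{OPT}\cdot n/\log n)$.*

*Proof* Let $\Delta=\lfloor\log^2n\rfloor$ and $\kappa=\lceil n^{3/4}\rceil$. A **bundle** is a set of at most $a\Delta$ vertex pairs. There are $F\le n^{2a\Delta}$ bundles, and each starts with weight $1/F$. A bundle is **valid for $A$** if it crosses $(A,S\setminus A)$ for every constraint $S\supsetneq A$ seen so far. Each vertex has a counter, initially 0. When its counter reaches $\kappa$, the vertex is **saturated** and we buy all its edges.

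In each round, repeat the following augmentation while possible. Take the first nonempty set $A$, in a fixed order, that has at most $a$ vertices, has no saturated vertex, and whose valid bundles have total weight less than 1. Double the weights of those bundles, if there are any, and increment the counters of all vertices of $A$. When no such $A$ remains, round at rate $\lambda=2(a+5)\ln n$ and buy the selected bundles.

There are at most $n\kappa$ augmentations in all, so the total weight never exceeds $W=1+n\kappa$. The bundles therefore cost at most $a\Delta\lambda W=n^{7/4}(\log n)^{O(1)}$ in expectation.

If $A$ contains a saturated vertex, all its cuts are crossed. Until then, Lemma 4 applies to $A$. There are at most $n^a$ sets $A$, so some required cut is missed with probability at most $n^a(2W+1)e^{-\lambda/2}\le n^{-2}$. In that event we buy all edges.

It remains to count the saturated vertices. Let $H$ be an optimal graph, and call a vertex **high** if its degree in $H$ exceeds $\Delta$. There are at most $2\,\mathrm{OPT}/\Delta$ high vertices. So at most $2\kappa\,\mathrm{OPT}/\Delta$ augmentations involve one.

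Consider an augmentation for a set $A$ with no high vertex. Let $A'$ be a component of $H[A]$. The edges of $H$ incident with $A'$ form a bundle. This bundle is always valid for $A$: if $S\supsetneq A$ is a constraint, some edge of $H[S]$ leaves $A'$, and it cannot end in $A\setminus A'$. The augmentation doubles its weight from a value below 1, which can happen at most $\lceil\log F\rceil$ times for each $A'$.

Every such $A'$ is the vertex set of a walk of at most $2(a-1)$ steps through vertices of degree at most $\Delta$. Hence there are at most $n\Delta^{2a}\le n^{3/2}$ choices of $A'$. An augmentation increments at most $a$ counters, so the number of saturated vertices is at most
$$\frac a\kappa\left(n^{3/2}\lceil\log F\rceil+\frac{2\kappa\,\mathrm{OPT}}{\Delta}\right)=n^{3/4}(\log n)^{O(1)}+O\!\left(\frac{\mathrm{OPT}}{\log n}\right).$$
Each costs fewer than $n$ edges. □

The remaining cuts are handled by two tools from [3], a random graph and a reduction to Online Set Cover.

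**Theorem 4** *There is an $O(n(\log\log n)^2/\log n)$-competitive algorithm for **Online Uniform Cost Network Construction** with any number of constraints.*

*Proof* We may assume that $n$ is large. Let $a$ be as in Lemma 6, and let $s=\lfloor n/\log^3n\rfloor$. Write each cut as $(A,S\setminus A)$ with $|A|\le|S\setminus A|$. We run three procedures side by side, and every cut falls to at least one of them.

*Cuts with $|A|\le a$.* Use Lemma 6.

*Cuts with $|S|\le s$.* There are at most $(2en/s)^s$ possible cuts of this kind. Regard them as elements, and regard each vertex pair as the set of cuts it crosses. Online Set Cover on a known system with $n'$ elements and $m'$ sets has an $O(\log m'\log n')$-competitive algorithm [2]. Its cost here is
$$O(\mathrm{OPT}\cdot\log n\cdot s\log\log n)=O(\mathrm{OPT}\cdot n/\log n).$$

*Cuts with $|A|>a$ and $|S|>s$.* Let $p=4\ln(\log n)/a=O((\log\log n)^2/\log n)$, and consider the random graph $G(n,p)$. Given a set of $a$ vertices, each outside vertex has no neighbor in it with probability at most $e^{-pa}=\log^{-4}n$, independently. So there are $s/2$ or more such vertices with probability at most
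$$\left(\frac{2en}{s\log^4n}\right)^{s/2}\le2^{-s/2}=o(n^{-a}).$$
By a union bound and Markov's inequality, some graph with at most $pn^2$ edges leaves every $a$-set with fewer than $s/2$ outside non-neighbors. Buy this graph at the start. It crosses every cut of the present kind, since $|S\setminus A|>s/2$.

The total expected cost is $O(pn^2+\mathrm{OPT}\cdot n/\log n)$. As we may assume $n=O(\mathrm{OPT})$, the ratio is $O(pn)$. □

## 4 Discussion and Open Problems

Theorems 2 and 4 determine the exponent of the oblivious ratio, but not its lower-order factor. The saving over $n$ lies between $(\log n)^{1-o(1)}$ and $2^{O(\sqrt{\log n})}$. Theorem 1 ties this gap to coding theory. An algorithm with ratio $n/(\log n)^{\omega(1)}$ would rule out binary codes with $T,M\ge N/(\log N)^{O(1)}$ and $a\le(\log N)^{O(1)}$. These include linear locally decodable codes with constant rate, constant error tolerance and polylogarithmically many queries, whose existence is, to our knowledge, open.

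For treewidth $k$, the dependence on $k$ lies between $k^{1-o(1)}$ and $k^{3+o(1)}$, up to powers of $\log n$. We do not know whether $O(\log n)$ is achievable for every fixed $k$. Planar underlying graphs are also open: their treewidth can be too large for Theorem 3 to help, while our lower bound relies on expansion that they lack.

## References

1. Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: A general approach to online network optimization problems. ACM Trans. Algorithms **2**(4), 640–660 (2006)
2. Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: The online set cover problem. SIAM J. Comput. **39**(2), 361–370 (2009)
3. Angluin, D., Aspnes, J., Reyzin, L.: Network construction with subgraph connectivity constraints. J. Comb. Optim. **29**(2), 418–432 (2015)
4. Doron-Arad, I., Naor, J.: A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183 (2026)
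5. Harper, L.H.: Optimal assignments of numbers to vertices. J. SIAM **12**(1), 131–135 (1964)
6. Hoppenworth, G., Long, Y., Mahabadi, S., Tarnawski, J.: Hardness of online directed Steiner network. arXiv:2609.22605 (2026)
7. Huang, Y., Janardhanan, M.V., Reyzin, L.: Network construction with ordered constraints. In: FSTTCS, pp. 34:1–34:13 (2017)
8. Jansson, J., Levcopoulos, C., Lingas, A.: Online and approximate network construction from bounded connectivity constraints. In: CIAC (2021)
9. Karger, D.R., Stein, C.: A new approach to the minimum cut problem. J. ACM **43**(4), 601–640 (1996)
10. Katz, J., Trevisan, L.: On the efficiency of local decoding procedures for error-correcting codes. In: STOC, pp. 80–86 (2000)
11. Kopparty, S., Saraf, S., Yekhanin, S.: High-rate codes with sublinear-time decoding. J. ACM **61**(5), 28 (2014)
12. Korach, E., Stern, M.: The clustering matroid and the optimal clustering tree. Math. Program. **98**(1–3), 385–414 (2003)
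13. Valiant, L.G.: A scheme for fast parallel communication. SIAM J. Comput. **11**(2), 350–361 (1982)
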